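# Group Testing Without a Model: The Trade-off Between Tests and Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ items contains at most $d$ defectives. A pool tests positive with a probability that is an arbitrary, unknown function of *which* defectives it contains. We determine the worst-case price of not knowing this function when the tests are run in $r$ stages. Suppose that $n\ge d^2$ is large and that a non-adaptive scheme which knows the function succeeds with $T_0$ tests. We give an $r$-stage scheme that is told only $n$, $d$, $T_0$ and the distribution of that scheme's pool sizes. It uses $d^{1/\kappa_r}T_0$ tests, up to $r^2$ and polylogarithmic factors, and decodes in time linear in the size of its test matrix. Here $\kappa_r$ is the value of an explicit linear program, with $\kappa_1=\kappa_2=1$, $\kappa_3=3/2$, $\kappa_4=7/4$ and $\kappa_r=\sqrt r+O(1)$. In particular, $O(\log^2 d)$ stages make the price polylogarithmic. For every fixed $r$ and $n\ge d^3$, we prove that no scheme achieves a smaller exponent, whatever its running time. The functions used in this lower bound are noisy and not monotone.

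## I. Introduction

**Classical Group Testing:** A set $\mathcal N$ of $n$ items has an unknown subset $\mathcal D$ of at most $d$ defectives. In Dorfman's problem [1], a pool is positive exactly when it meets $\mathcal D$. Then $O(d\log n)$ non-adaptive tests find $\mathcal D$ with high probability; see the survey [2].

**Stochastic Threshold Group Testing:** In Damaschke's model [3], a pool is negative if it has at most $l$ defectives and positive if it has at least $u$. Chan, Cai, Bakshi, Jaggi and Saligrama [4] made the outcomes in between random, and tested unions of a fixed *reference group* with varying *indicator groups*. For fair coins in the gap and $l=o(d)$, they used $O(\sqrt l\,d\log n)$ tests in one stage and $O(d\log n)$ tests in two. They also suggested that the method needs little more than a statistical difference between pools.

Cheng, Jaggi and Zhou [5] later treated every known monotone function of the number of defectives. Sharp constants for a fixed, known threshold are studied in [6], [7].

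**General Responses:** Malyutov [8], Atia and Saligrama [9], and Aksoylar, Atia and Saligrama [10] express the number of non-adaptive tests for general models through conditional mutual information. Huleihel, Elishco and Médard [11] give universal decoders for an unknown noise channel. Arbitrary noiseless responses are studied under the name of junta learning, where the worst-case cost is exponential in $d$ [12].

The general results of [8]–[10] have two limitations.

**(A) Known Model:** The decoder is given the response, or a prior on a limited set of parameters that describe it.

**(B) Exhaustive Decoding:** The decoder searches over all candidate defective sets.

**Model-Free Group Testing:** We ask what it costs to remove both limitations.

**(A) Arbitrary Unknown Model:** A *model* is a function $f:\{0,1\}^{d'}\to[0,1]$, with $1\le d'\le d$, that depends on all its arguments. A *placement* assigns the arguments to distinct items, which form $\mathcal D$. A pool tests positive with probability $f$ evaluated on the memberships of these items, independently of other tests. We assume neither symmetry nor monotonicity, so unequal loads, inhibitors and interactions are all allowed. An *informed* scheme knows $f$ and must work for every placement. A *model-free* scheme does not know $f$.

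**(B) Few Stages and Efficient Decoding:** An $r$-stage scheme chooses the pools of each stage using the outcomes of earlier stages. Our decoder examines one item at a time.

Our benchmark is the quantity underlying [8]–[10]. Let $\mu$ be a law on pool densities in $[1/n,1-1/n]$. Draw $p\sim\mu$, let the pool $X\in\{0,1\}^n$ have independent Bernoulli$(p)$ entries, and let $Y$ be its outcome. Measuring information in nats, put
$$
g(\mathcal U)=I(X_{\mathcal U};Y\mid X_{\mathcal N\setminus\mathcal U},p),\qquad
R_\mu(f)=\min_{\emptyset\ne\mathcal U\subseteq\mathcal D}\frac{g(\mathcal U)}{|\mathcal U|}.
$$
We call $R_\mu(f)$ the *rate* of the model.

For example, consider the fair-coin model of [4] with $d\le n/2$ defectives. Choose the density at which half of all pools have at most $l$ defectives. Pinsker's inequality gives $g(\mathcal D)\ge1/8$. By symmetry and Lemma 5 below, the rate is at least $1/(8d)$.

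The trade-off is governed by the following linear program, where $(a)_+=\max(a,0)$:
$$
\kappa_r=\min\Big\{y_0:\ y_0\ge\dots\ge y_r\ge0,\quad \sum_{s<t}(1+y_t-y_s)_+\le y_t\ \text{ for }1\le t\le r\Big\}.\tag{1}
$$
Lemma 4 shows that $\sqrt r-2\le\kappa_r\le\sqrt r+1/3$. We call our algorithm **GT-FREE**.

**Theorem 1 ($r$-stage model-free algorithm).** *Given $n,d,r,\mu$ and $R,\delta\in(0,1]$, GT-FREE identifies $\mathcal D$ in $r$ stages with probability at least $1-\delta$, for every model with $R_\mu(f)\ge R$ and every placement. It uses*
$$
T=O\Big(\frac{r^2\,d^{1/\kappa_r}}{R}\,\ln^4\frac{nr}{R\delta}\Big)
$$
*tests, and decoding takes $O(nT)$ operations.*

**Theorem 2 (Matching lower bound).** *Fix $r\ge1$ and $\gamma>0$. For all large $d$ and all $n\ge d^3$, there is a family of models with at most $d$ defectives that has the following properties.*

1. *Each model has rate at least $1/d$ at density $1/2$. Each has an informed one-stage scheme with $O(d\ln n)$ tests and error probability at most $1/n$.*
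2. *Every $r$-stage scheme with at most $d^{1+1/\kappa_r-\gamma}$ tests has success probability $o(1)$, as $d\to\infty$, on some model of the family and some placement.*

**Theorem 3 (Comparison with informed schemes).** *Let $n\ge\max(d^2,2^{16})$. Suppose that an informed one-stage scheme for $f$ has $T_0$ tests, none of them empty or full, and succeeds with probability at least $1/2$ for every placement. Let $\mu$ be the law of the density of one of its pools, chosen at random. Given only $n,d,T_0$ and $\mu$, GT-FREE succeeds in $r$ stages with probability at least $1-\delta$, using*
$$
O\big(r^2d^{1/\kappa_r}\,T_0\ln^4(nrT_0/\delta)\big)
$$
*tests.*

Excluding empty and full pools loses nothing, since an informed scheme can simulate their outcomes. Theorem 2 shows that the exponent in Theorem 3 is optimal for each fixed $r$.

**Remark:** Consider all models of rate at least $1/(8d)$ at density $1/2$, with $d^3\le n\le\exp(d^{o(1)})$. For fixed $r$ and fixed error probability, the optimal number of model-free tests is $d^{1+1/\kappa_r+o(1)}$:

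| Stages | 1 | 2 | 3 | 4 | large fixed $r$ |
|---|---|---|---|---|---|
| Tests, up to $d^{o(1)}$ | $d^2$ | $d^2$ | $d^{5/3}$ | $d^{11/7}$ | $d^{1+1/(\sqrt r+O(1))}$ |

Thus a second stage does not improve the exponent, and later stages reduce the excess only as $1/\sqrt r$. With $r=\lceil(\ln d+2)^2\rceil$ stages we have $d^{1/\kappa_r}\le e$, so Theorem 3 loses only a polylogarithmic factor for every model. We claim no lower bound for monotone models or for growing $r$.

Several tools come from earlier work. A single stage combines the pools of [4] with random restrictions at all scales, as used in [13], [14] to find relevant variables iteratively. Hiding variables behind random functions of other variables appears in [15]. Layered instances are a standard way to bound adaptivity [16]. Lemma 10 is an argument in the style of differential privacy [17], and the proof of Theorem 3 uses the converse of [8], [9]. The new ingredients are the progress inequality of Lemma 8 and the construction that attains it.

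## II. Intuition

| Symbol | Meaning |
|---|---|
| $g,\ R$ | Information function and lower bound on the rate |
| $\Gamma$ | Excess factor in the number of tests, about $d^{1/\kappa_r}$ |
| $\mathcal U_t$ | Defectives still missing after $t$ stages |
| $\mathcal J,\ \mathcal R,\ \mathcal I_i$ | Varying items, reference group and indicator groups of a block |
| $M_w,\ \lambda_w$ | Mask of a node $w$ and number of leaves below it |
| $\mathcal E_t(\sigma)$ | Items exposed for slot $\sigma$ after $t$ stages |

*Table I. Frequently used notation.*

Suppose that item $j$ moves the probability of a positive outcome by $\sqrt R$. Suppose also that the direction is a random function of $a$ other defectives, which we call its *mask*. An informed decoder that has located the mask can compute the direction. A model-free decoder learns about $j$ only by comparing pools that agree on the mask.

A reference group supplies such pools. While the mask is unlocated, however, only about a $1/a$ fraction of the items can vary at a time. Finding $j$ then costs about $a/R$ tests. Once the mask has been found, it can be held fixed, and the cost drops to about $1/R$.

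Masks can themselves be masked. Let a set $A$ of about $d$ items mask every item of an equally large set $B$, and let $B$ mask one last item. With far fewer than $d/R$ tests, the first stage can find $A$ but little of $B$, and the second still misses the last item. This explains why $\kappa_2=\kappa_1$.

Longer chains are limited because a mask inherits the information of everything it hides. Give each stage $\Gamma/R$ tests and write $n_t=|\mathcal U_t|$. The set $\mathcal U_t$ carries at least $n_t$ units of information, each of size $R$. Each earlier stage $s$ with $n_s<\Gamma n_t$ has too few items to spread this information over, and multiplies the load per mask item by $\Gamma n_t/n_s$. No item can carry more than all $n_t$ units, which suggests that
$$
\prod_{s<t}\max(1,\Gamma n_t/n_s)\lesssim n_t .
$$
With $n_t=\Gamma^{y_t}$, this is the constraint in (1). It allows about $2y$ stages to pass while $y_t$ falls from $y+1$ to $y$. Hence $r\approx y_0^2$.

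## III. Algorithm for Theorem 1

Set
$$
\Gamma=(3d)^{1/\kappa_r},\qquad \tau=\frac{R}{2r\Gamma},\qquad \Lambda=\Big\lceil\ln\frac{nr}{\tau\delta}\Big\rceil .
$$
Number the stages $0,\dots,r-1$. Let $\mathcal B$ be the set of items flagged in earlier stages, initially empty.

**Encoder/Testing scheme:** Let $\varepsilon$ range over $\{2^{-a}:0\le a\le\lceil\log_2 2d\rceil\}$, and let $k$ range over $\{2^b:1\le b\le\lceil\log_2(4/\tau)\rceil\}$. In each stage and for each pair $(\varepsilon,k)$, form $\lceil32\Lambda/(\tau k)\rceil$ independent *blocks* as follows.

1. Draw $p\sim\mu$. Put each item of $\mathcal N\setminus\mathcal B$ into $\mathcal J$ independently with probability $\varepsilon$.
2. Put each item of $\mathcal N\setminus\mathcal J$ into the reference group $\mathcal R$ independently with probability $p$.
3. Draw $K=40k\Lambda$ independent indicator groups $\mathcal I_1,\dots,\mathcal I_K$. Each contains every item of $\mathcal J$ independently with probability $p$. Test all the pools $\mathcal R\cup\mathcal I_i$.

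**Decoder:**

1. In each block, let $K_y$ be the number of tests with outcome $y$. For $j\in\mathcal J$, let $\hat p_y$ be the fraction of those tests that contain $j$. Flag $j$ if
$$
S_j:=\sum_{y\in\{0,1\}}K_y\,\mathrm{KL}(\hat p_y\|p)\ge20\Lambda .
$$
2. After the last stage, output all flagged items.

## IV. Proof of Theorem 1

**Definition 1.** Write $g(\mathcal W\mid\mathcal A)=g(\mathcal W\cup\mathcal A)-g(\mathcal A)$. Let $\mathcal U(\varepsilon)$ contain each element of $\mathcal U$ independently with probability $\varepsilon$. For $j\in\mathcal U$, put
$$
q_j(\mathcal U,\varepsilon)=\mathbb E\,g\big(j\mid\mathcal U(\varepsilon)\setminus\{j\}\big),\qquad
v_j(\mathcal U)=\max_{0\le\varepsilon\le1}\varepsilon\,q_j(\mathcal U,\varepsilon).
$$

**Lemma 4.** *We have $\kappa_1=\kappa_2=1$, $\kappa_3=3/2$ and $\kappa_4=7/4$. For all $r$, $\max(1,\sqrt r-2)\le\kappa_r\le\sqrt r+1/3$.*

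*Proof.* The term $s=r-1$ of constraint $r$ gives $y_{r-1}\ge1$, so $\kappa_r\ge1$. Constraint 2 gives $y_0+y_1\ge2+y_2$. For $r=3$, this yields $y_0\ge3/2$. For $r=4$, constraint 3 also gives $y_0+y_1+y_2\ge3+2y_3\ge5$, and adding the two inequalities yields $y_0\ge7/4$. These bounds are attained by
$$
(1,0),\quad(1,1,0),\quad(\tfrac32,\tfrac32,1,0),\quad(\tfrac74,\tfrac74,\tfrac32,1,0).
$$

The choice $y_{r-i}=\sqrt i+1/3$ is feasible, because
$$
\sum_{j\ge1}\big(1+\sqrt i-\sqrt{i+j}\big)_+\le\int_0^1 2(1-x)(\sqrt i+x)\,dx=\sqrt i+\tfrac13 .
$$

Conversely, take a feasible $y$, and let $c(x)$ count the indices $t$ with $x-1<y_t\le x$. Then $c$ is supported on $[0,y_0+1]$ and has integral $r+1$. For $s\le t$, the set of $x$ for which both $s$ and $t$ are counted has length $(1+y_t-y_s)_+$ and lies in $[y_t,\infty)$. Hence
$$
\int\frac{c(x)^2}{2(x+1)}\,dx\le\sum_t\frac{\sum_{s\le t}(1+y_t-y_s)_+}{1+y_t}\le r+1 .
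$$
Cauchy–Schwarz now gives $r+1\le\int_0^{y_0+1}2(x+1)\,dx\le(y_0+2)^2$. ∎

**Lemma 5.** *The function $g$ is nondecreasing and submodular. It satisfies $g(\emptyset)=0$ and $g(\mathcal A)=g(\mathcal A\cap\mathcal D)$.*

*Proof.* For $j\notin\mathcal A$, put $\mathcal C=\mathcal N\setminus(\mathcal A\cup\{j\})$. The chain rule and the independence of the entries given $p$ show that
$$
g(j\mid\mathcal A)=I(X_j;Y\mid X_{\mathcal C},p)=I(X_j;Y,X_{\mathcal C}\mid p).\tag{2}
$$
This is nonnegative, does not increase as $\mathcal A$ grows, and vanishes for $j\notin\mathcal D$. ∎

**Lemma 6.** *Condition on $(p,\mathcal J,\mathcal R)$ in a block with parameter $k$, and let $j\in\mathcal J$. Let $\iota$ be the mutual information between the membership of $j$ in one pool of the block and the outcome of that pool.*

1. *If $j\notin\mathcal D$, the block flags $j$ with probability at most $4e^{-10\Lambda}$.*
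2. *If $\iota\ge1/k$, the block flags $j$ with probability at least $1/2$.*

*Proof.* If $j\notin\mathcal D$, its memberships remain independent Bernoulli$(p)$ variables given the outcomes. By the Chernoff bound, each summand of $S_j$ reaches $10\Lambda$ with probability at most $2e^{-10\Lambda}$.

For part 2, let $\rho(x,y)=\Pr(X_j=x\mid Y=y)/\Pr(X_j=x)$, which is at most $n$. The statistic $S_j$ is the maximum log-likelihood ratio over all conditional laws of $X_j$ given $Y$. It is therefore at least the sum of $\ln\rho$ over the $K$ independent tests. That sum has mean $K\iota\ge40\Lambda$.

For every $\rho\ge0$,
$$
\rho\ln^2\rho\le\big(2+(\ln\rho)_+\big)(\rho\ln\rho-\rho+1).
$$
Indeed, for $\rho=e^{-x}\le1$ this says $1+x+x^2/2\le e^x$, and for $\rho=e^x\ge1$ it says $\tanh(x/2)\le x/2$. Averaging under the product of the marginals shows that the second moment of $\ln\rho$ under the joint law is at most $(2+\ln n)\iota\le3\Lambda\iota$. By Chebyshev's inequality, the sum falls below half its mean with probability at most $12\Lambda/(K\iota)<1/2$. ∎

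**Lemma 7.** *Suppose that a stage starts with $\mathcal B\subseteq\mathcal D$, and let $\mathcal U=\mathcal D\setminus\mathcal B$. With probability at least $1-\delta/r$, the stage flags no non-defective item and flags every $j\in\mathcal U$ with $v_j(\mathcal U)\ge\tau$.*

*Proof.* There are at most $4\Lambda$ values of $\varepsilon$. Since $k\le8/\tau$, each pair $(\varepsilon,k)$ has at most $40\Lambda/(\tau k)$ blocks. So there are at most $160\Lambda^2/\tau$ blocks in all. By Lemma 6, a false flag occurs with probability at most $640n\Lambda^2e^{-10\Lambda}/\tau\le\delta/(2r)$.

Suppose that $v_j(\mathcal U)\ge\tau$. We first show that some $\varepsilon$ used by the encoder has $\varepsilon q_j(\mathcal U,\varepsilon)\ge\tau/2$. By Lemma 5, $q_j$ is nonincreasing in $\varepsilon$, so rounding the maximizer down to a power of two loses at most a factor of 2. If the maximizer lies below the smallest value used, $\varepsilon_*\le1/(2d)$, take $\varepsilon_*$ instead. The set $\mathcal U(\varepsilon_*)$ is empty with probability at least $1/2$, so $q_j(\mathcal U,\varepsilon_*)\ge q_j(\mathcal U,0)/2$, which suffices.

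Fix this $\varepsilon$. By (2), $\mathbb E[\iota\mid j\in\mathcal J]=q_j(\mathcal U,\varepsilon)$. Since $\iota\le1$, we have $\iota\le\tau/4+\sum_k(2/k)\mathbf 1[\iota\ge1/k]$. Therefore
$$
\sum_k\frac1k\Pr(j\in\mathcal J,\ \iota\ge1/k)\ge\frac\tau8 .
$$
By Lemma 6, the probabilities with which the blocks flag $j$ sum to at least $(32\Lambda/\tau)(\tau/8)/2=2\Lambda$. The blocks are independent, so some such $j$ is missed with probability at most $de^{-2\Lambda}\le\delta/(2r)$. ∎

**Lemma 8.** *Let $\mathcal D\supseteq\mathcal U_0\supseteq\dots\supseteq\mathcal U_r\ne\emptyset$ and $n_t=|\mathcal U_t|$. Suppose that $R_\mu(f)\ge R$, and that $v_j(\mathcal U_s)\le\tau$ for all $s<r$ and $j\in\mathcal U_{s+1}$. Then $y_t=\log_\Gamma(2n_t)$ is feasible for (1).*

*Proof.* Fix $t\ge1$ and put $\mathcal W=\mathcal U_t$, so that $g(\mathcal W)\ge Rn_t$. Let $s_0$ be the least index with $n_{s_0}\le\Gamma n_t$. Constraint $t$ is equivalent to
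$$
\prod_{s=s_0}^{t-1}\frac{\Gamma n_t}{n_s}\le2n_t.\tag{3}
$$

Put $\varepsilon_t=1$, and $\varepsilon_s=\varepsilon_{s+1}n_{s+1}/(\Gamma n_t)\le 1$ for $s_0\le s<t$. Draw independent sets $\mathcal A_s=\mathcal U_s(\varepsilon_s)$. By Lemma 5,
$$
\begin{aligned}
g(\mathcal W\mid\mathcal A_s)&\le g(\mathcal A_{s+1}\mid\mathcal A_s)+g(\mathcal W\mid\mathcal A_s\cup\mathcal A_{s+1})\\
&\le\sum_{j\in\mathcal A_{s+1}}g(j\mid\mathcal A_s\setminus\{j\})+g(\mathcal W\mid\mathcal A_{s+1}).
\end{aligned}
$$
The expectation of the sum over $j$ is
$$
\varepsilon_{s+1}\sum_{j\in\mathcal U_{s+1}}q_j(\mathcal U_s,\varepsilon_s)\le\frac{\varepsilon_{s+1}n_{s+1}\tau}{\varepsilon_s}=\Gamma n_t\tau\le\frac{g(\mathcal W)}{2r}.
$$
Since $\mathcal A_t=\mathcal W$, summing over $s$ gives $\mathbb E\,g(\mathcal W\mid\mathcal A_{s_0})\le g(\mathcal W)/2$.

On the other hand, $\mathcal A_{s_0}$ is empty with probability at least $1-\varepsilon_{s_0}n_{s_0}$, and in that case $g(\mathcal W\mid\mathcal A_{s_0})=g(\mathcal W)$. Hence
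$$
\frac12\le\varepsilon_{s_0}n_{s_0}=n_t\prod_{s=s_0}^{t-1}\frac{n_s}{\Gamma n_t},
$$
which is (3). ∎

**Proof of Theorem 1:** With probability at least $1-\delta$, the conclusion of Lemma 7 holds in every stage. If a defective were still missing at the end, Lemma 8 would give a feasible point of (1) with $y_0\le\log_\Gamma(2d)<\kappa_r$. This is impossible, so the output is $\mathcal D$.

Each stage has $O(\Lambda^2)$ pairs $(\varepsilon,k)$, and each pair uses $O(\Lambda^2/\tau)$ tests. Since $\kappa_r\ge1$, we have $\Gamma\le3d^{1/\kappa_r}$ and $\Lambda=O(\ln(nr/(R\delta)))$. This gives the stated number of tests. All the statistics $S_j$ are computed in one pass over the test matrix. ∎

## V. Proofs of Theorems 2 and 3

In subsections A–C, $r$ and $\eta=\gamma/4$ are fixed, and constants may depend on them. A quantity is *negligible* if it is $O(d^{-b})$ for every fixed $b$. We write pools as vectors $x\in\{\pm1\}^n$.

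### A. The hard models

Fix a rational optimal solution $y$ of (1), with common denominator $Q$. Let $\Gamma$ now be the largest power of $2^Q$ with $(r+1)\Gamma^{y_0}\le d/\ln^2d$. Then $\Gamma=d^{1/\kappa_r-o(1)}$.

**Arguments:** For $0\le t\le r$, create $n_t=\Gamma^{y_t}$ arguments, called the *slots of level $t$*. Number the slots $\sigma=1,\dots,m$ in order of level, so that $m\le d/\ln^2d$. Write $u_\sigma$ for the value of slot $\sigma$. There are also $m+1$ *key* arguments, with values $z_0,\dots,z_m$.

**Forests:** For each $t$, build a forest with its roots at level $0$ and with $n_t$ leaves at level $t$. Every node of level $s<t$ has $\Gamma^{(1+y_t-y_s)_+}$ children. This is possible because, by (1), the product of these powers of two divides $n_t$. Let $\lambda_w$ be the number of leaves below a node $w$, where a leaf counts as below itself.

**Masks:** Give each node $w$ a set $M_w$ of slots of its own level, so that these sets are disjoint within each forest. A leaf receives one slot. A non-leaf node receives $\Gamma\lambda_{w'}$ slots, where $w'$ is any of its children. There are enough slots, because level $s<t$ of forest $t$ uses
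$$
\Gamma n_t\,\Gamma^{-(1+y_t-y_s)_+}\le n_s
$$
of them. Each slot belongs to exactly one leaf, and to at most $r+1$ masks in all. Moreover,
$$
|M_{w'}|\ge\Gamma\lambda_w\quad\text{whenever $w'$ is a proper ancestor of $w$.}\tag{4}
$$

**Response:** For each slot $\sigma$, let $h_\sigma$ be a $\pm1$-valued function of the slots in the masks of the proper ancestors of its leaf. Put
$$
\phi_\sigma=u_\sigma h_\sigma,\qquad\xi_\sigma=z_\sigma\phi_\sigma,\qquad\zeta_k=z_0z_1\cdots z_k\quad(0\le k\le m).
$$
Let $[\,\cdot\,]_a$ denote truncation to $[-a,a]$. At the leaf of $\sigma$, set $H_w=\xi_\sigma$. At the other nodes, set
$$
H_w=\Big[\sum_{w'\text{ child of }w}H_{w'}\Big]_{\sqrt{\lambda_w}\,\ln d}.
$$
The model is
$$
f=\frac12+\Big[\frac1{\sqrt d}\Big(\sum_{w\text{ root}}H_w+\sum_{k=0}^m\zeta_k\Big)\Big]_{1/4},\tag{5}
$$
where the first sum runs over the roots of all the forests. Our family consists of all choices of the functions $h_\sigma$.

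The outer function in (5) is a threshold with a linear gap, as in [4]. The inner truncations stop an adaptive scheme from amplifying a subtree by aligning its signs.

**Lemma 9.** *Every model of the family satisfies part 1 of Theorem 2.*

*Proof.* Order the defectives as $z_0,\dots,z_m,u_1,\dots,u_m$. Associate the term $\zeta_k$ with $z_k$ and the term $\xi_\sigma$ with $u_\sigma$. The term of defective $j$ has the form $\theta_j=x_jc_j$, where $c_j$ is a sign determined by earlier defectives. For a uniform pool, the terms are therefore independent uniform signs. By Hoeffding's inequality, the probability that any truncation is active is negligible. Outside this event,
$$
f=\tfrac12+d^{-1/2}\sum_j\theta_j.\tag{6}
$$
Thus $\mathbb E[Y\theta_j]=(1+o(1))d^{-1/2}$, and Pinsker's inequality gives $I(\theta_j;Y)\ge1/d$.

Let $\mathcal U\subseteq\mathcal D$. The same triangular form shows that $\theta_{\mathcal U}$ is uniform given $X_{\mathcal N\setminus\mathcal U}$. Hence
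$$
g(\mathcal U)\ge I(\theta_{\mathcal U};Y\mid X_{\mathcal N\setminus\mathcal U})\ge I(\theta_{\mathcal U};Y)\ge\sum_{j\in\mathcal U}I(\theta_j;Y)\ge|\mathcal U|/d .
$$
In particular, $f$ depends on all of its $2m+1\le d$ arguments.

The informed scheme tests uniform pools and locates the defectives in the order above. When it reaches $j$, it can evaluate $c_j$. It picks the unlocated item $i$ that maximizes the empirical mean of $Yx_ic_j$. For an unlocated $i\ne j$, the function $x_ic_j$ has mean zero and is orthogonal to every term:

- If $j$ is $z_0$, the function is $x_i$, and every term other than $\zeta_0$ is odd in two different items.
- If $j$ is $z_k$ with $k\ge1$, the function is a monomial that contains $z_0$ and differs from every $\zeta_{k'}$. No $\xi_\sigma$ involves $z_0$.
- If $j$ is $u_\sigma$, the only key in the function is $z_\sigma$. Only $\xi_\sigma$ could correlate with it, and that correlation is $\mathbb E[x_ix_j]=0$.

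By (6), up to negligible errors, the statistic has expectation $d^{-1/2}$ for $i=j$ and $0$ otherwise. Hoeffding's inequality and a union bound over the pairs $(i,j)$ show that $O(d\ln n)$ tests give error probability at most $1/n$. ∎

### B. Moving one slot

We now fix a deterministic $r$-stage scheme with at most $T\le\Gamma d^{1-3\eta}$ tests. For large $d$, this covers the budget in Theorem 2. We run the scheme on the following random instance.

- The functions $h_\sigma$ are independent and uniformly random.
- The keys are placed on fixed items.
- Each slot $\sigma$ is placed at $\pi(\sigma)$, chosen independently and uniformly from $N=\lfloor d^3/2\rfloor$ other items, called *candidates*.

The experiment is well defined even if two slots share an item. Write $P_\pi$ for the law of the outcomes given $\pi$. List the tests in order of stage, and treat repeated pools as different tests.

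**Definition 2.** Let $w$ be a node with proper ancestors $w_0,w_1,\dots$, indexed by level. Let $x$ be a test of stage $s$, where $s$ is less than the level of $w$. Let $x^\circ$ be the earliest test that agrees with $x$ on the items occupied by $M_{w_0}\cup\dots\cup M_{w_s}$. The *anchor* of $x$ is
$$
\alpha_w(x)=\begin{cases}x^\circ&\text{if $x^\circ$ belongs to stage $s$,}\\ \alpha_w(x^\circ)&\text{otherwise.}\end{cases}
$$
Let $e_s(w,i)$ count the tests $x$ of stage $s$ with $x_i\ne\alpha_w(x)_i$. For a slot $\sigma$ of level at least $t$, the set of *exposed* candidates is
$$
\mathcal E_t(\sigma)=\{i:\ \lambda_we_s(w,i)>d^{1-\eta}\text{ for some }s<t\text{ and some $w$ with }\sigma\in M_w\}.
$$

We use two properties of this definition.

**(P1)** The set $\mathcal E_t(\sigma)$ is determined by the pools of stages $<t$ and the placement of levels $<t$.

**(P2)** Two tests of stages $\le s$ that agree on $M_{w_0}\cup\dots\cup M_{w_s}$ have the same anchor.

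Property (P1) is immediate. For (P2), use induction on $s$, and let $x^\circ$ be the earliest test in the agreement class. Members of the class from stage $s$ have the same anchor as $x^\circ$ by definition. Members from earlier stages have it by the induction hypothesis.

**Lemma 10.** *Let $\pi$ and $\pi'$ differ only at a slot $\sigma$ of level at least $t$, with $\pi(\sigma)=i$ and $\pi'(\sigma)=i'$. Let $A$ be a set of outcome sequences of stages $<t$ on which $i,i'\notin\mathcal E_t(\sigma)$. Then*
$$
P_\pi(A)\le2P_{\pi'}(A)+\exp\big(-\Omega(d^\eta/\ln^2d)\big).
$$

*Proof.* Let $\sigma\in M_w$. The *$w$-cell* of a pool is the list of values that it gives to the slots other than $\sigma$ in the masks of $w$ and its ancestors. For each cell $c$, collect the restrictions to $c$ of the functions $\phi_{\sigma'}$ of the leaves below $w$. These collections are independent for different pairs $(w,c)$. The law of each is unchanged when its argument $u_\sigma$ is negated.

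By (P2), all tests of stages $<t$ in one $w$-cell have the same anchor. That anchor is determined when the first of them is chosen, before the collection has affected any outcome. We may therefore negate $u_\sigma$ in this collection whenever the $i$-th entry of the anchor is $-1$, without changing the law of the outcomes.

So we can generate $P_\pi$ by feeding the value $x_i\,\alpha_w(x)_i$, in place of $u_\sigma$, to the leaves below each such $w$. Likewise, we can generate $P_{\pi'}$ by feeding them $x_{i'}\alpha_w(x)_{i'}$. The anchors involve only levels $<t$, so they are the same functions of the history in both experiments.

Use the same functions $h$ in both experiments, and condition on them. Given the same history, the two values fed at $w$ both equal $1$, unless $x$ differs from its anchor at $i$ or $i'$. In that case $H_w$ changes by at most $2\sqrt{\lambda_w}\ln d$. Truncation is 1-Lipschitz, so the two probabilities of a positive outcome differ by at most
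$$
\beta_x=\frac{2\ln d}{\sqrt d}\sum_{w:\,\sigma\in M_w}\sqrt{\lambda_w}\;\mathbf 1[x\text{ differs from }\alpha_w(x)\text{ at $i$ or }i'].
$$
This number is determined before the outcome of $x$ is seen. On $A$, the definition of exposure and Cauchy–Schwarz give $\sum_x\beta_x^2\le V$, for a fixed $V=O(d^{-\eta}\ln^2d)$.

All outcome probabilities lie in $[1/4,3/4]$. The contribution of $x$ to the log-likelihood ratio therefore has absolute value at most $4\beta_x$. In the first experiment, its conditional mean is at most $6\beta_x^2$. Let $Z$ be the sum of the centered contributions. By Hoeffding's lemma, $\exp(aZ-8a^2\sum_x\beta_x^2)$ is a supermartingale for each $a>0$. Taking $a=1/(32V)$ gives
$$
\Pr\Big(Z>\tfrac12,\ \sum_x\beta_x^2\le V\Big)\le e^{-1/(128V)}.
$$
On the rest of $A$, the likelihood ratio is at most $e^{1/2+6V}\le2$. Averaging over $h$ proves the lemma. ∎

By (P1), moving slots of level at least $t$ does not change any set $\mathcal E_t(\sigma)$ as a function of the outcomes. For fixed $b$, we may thus move $b$ such slots in turn, at the cost of a factor $2^b$ and a negligible additive term.

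**Lemma 11.** *Fix $b$ distinct slots $\sigma_1,\dots,\sigma_b$ of level at least $t$, where $b$ is a constant. Let $\mathcal G_1,\dots,\mathcal G_b$ be sets determined by the outcomes of stages $<t$ and the placement of the other slots. The probability that*
$$
\pi(\sigma_k)\in\mathcal G_k\setminus\mathcal E_t(\sigma_k),\quad|\mathcal G_k|\le\nu N,\quad|\mathcal E_t(\sigma_k)|\le N/2\qquad\text{for all }k
$$
*is at most $(4\nu)^b$ plus a negligible term.*

*Proof.* Fix the placement of the other slots. For $b$-tuples $\mathbf i,\mathbf i'$ of candidates, let $A(\mathbf i,\mathbf i')$ be the set of outcome sequences on which the following hold for all $k$: the two size bounds, $i_k\in\mathcal G_k\setminus\mathcal E_t(\sigma_k)$, and $i'_k\notin\mathcal E_t(\sigma_k)$. By Lemma 10,
$$
P_{\mathbf i}(A(\mathbf i,\mathbf i'))\le2^bP_{\mathbf i'}(A(\mathbf i,\mathbf i'))+\text{negligible}.
$$
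Sum over both tuples and divide by $N^b$. The left side is at least $(N/2)^b$ times the probability in question. The right side is at most $2^b(\nu N)^b$ plus a negligible term. ∎

### C. Few items are exposed

**Lemma 12.** *Except with negligible probability, $|\mathcal E_t(\sigma)|=O(d^{-\eta}N)$ for all $t\le r$ and all slots $\sigma$ of level at least $t$.*

*Proof.* The sets $\mathcal E_0(\sigma)$ are empty. Assume the claim for all indices up to $t$, where $t<r$. In Steps 1 and 2, $w$ is a non-leaf node of level $s\le t$, and $a=|M_w|\ge\Gamma$. All union bounds below are over polynomially many events.

*Step 1: Except with negligible probability, at most $a/4$ slots $\sigma\in M_w$ have $\pi(\sigma)\in\mathcal E_s(\sigma)$.*

For $s'<s$, let $L$ count the slots of $M_w$ with $\pi(\sigma)\in\mathcal E_{s'+1}(\sigma)\setminus\mathcal E_{s'}(\sigma)$. By (P1), the set $\mathcal E_{s'+1}(\sigma)$ is determined by the outcomes of stages $<s'$ and the placement of levels $\le s'$. Lemma 11 and the induction hypothesis therefore give
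$$
\mathbb E\binom Lb=\binom ab\,O(d^{-\eta b})
$$
for every fixed $b$. By Markov's inequality, $\Pr(L\ge a/(4r))=O(d^{-\eta b})$. Since $b$ is arbitrary, this is negligible. Summing over $s'$ proves the step.

*Step 2: Tests that agree on $M_w$ are close outside a small set.*

Fix two positions in the list of tests of stages $\le s$. Let $\Delta$ be the set of candidates on which these two tests differ. It is determined by the outcomes of stages $<s$. Call $\sigma\in M_w$ *movable* if
$$
\pi(\sigma)\notin\mathcal E_s(\sigma)\quad\text{and}\quad|\Delta\setminus\mathcal E_s(\sigma)|>d^\eta N/a .
$$
Let $B$ be the event that no slot of $M_w$ is placed in $\Delta$, but at least $a/4$ of them are movable.

On $B$, a *switch* chooses $b$ movable slots and moves each chosen $\sigma$ into $\Delta\setminus\mathcal E_s(\sigma)$, keeping the outcome sequence fixed. The number of switches is at least
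$$
\binom{\lceil a/4\rceil}{b}\Big(\frac{d^\eta N}{a}\Big)^b\ge\Big(\frac{d^\eta N}{4b}\Big)^b .
$$
After a switch, the moved slots are exactly the slots of $M_w$ that lie in $\Delta$. So, for a given outcome sequence, each new placement arises from at most $N^b$ old ones.

For each pair $(\pi,\pi')$, apply Lemma 10 to the set of outcome sequences for which $\pi\to\pi'$ is a switch. Sum over $\pi'$ and average over $\pi$. Each $\pi$ has only polynomially many possible partners $\pi'$, so
$$
\Pr(B)\Big(\frac{d^\eta N}{4b}\Big)^b\le2^bN^b+\text{negligible}.
$$
Since $b$ is arbitrary, $\Pr(B)$ is negligible.

Now exclude $B$ for all pairs of tests, and exclude the failure event of Step 1. If two tests of stages $\le s$ agree on $M_w$, then at least $a/2$ slots of $M_w$ satisfy $|\Delta\setminus\mathcal E_s(\sigma)|\le d^\eta N/a$. Define
$$
\mathcal E(w)=\{i:\ i\in\mathcal E_s(\sigma)\text{ for more than $a/4$ slots }\sigma\in M_w\}.
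$$
By the induction hypothesis, $|\mathcal E(w)|=O(d^{-\eta}N)$. Each $i\in\Delta\setminus\mathcal E(w)$ lies in $\Delta\setminus\mathcal E_s(\sigma)$ for at least half of the slots just described. Double counting gives
$$
|\Delta\setminus\mathcal E(w)|\le2d^\eta N/|M_w|.\tag{7}
$$

*Step 3: Stage $t$ exposes few candidates.*

Let $w$ now have level greater than $t$, and let $w_0,\dots,w_t$ be its ancestors of levels $0,\dots,t$. Put $\mathcal E^*=\bigcup_{s\le t}\mathcal E(w_s)$.

By Definition 2, a test $x$ of stage $t$ is joined to its anchor by a chain with at most one link for each $s\le t$. The link for $s$ joins two tests of stages $\le s$ that agree on $M_{w_s}$. By (4) and (7), $x$ differs from its anchor on at most $2rd^\eta N/(\Gamma\lambda_w)$ candidates outside $\mathcal E^*$. Consequently,
$$
\sum_{i\notin\mathcal E^*}\lambda_we_t(w,i)\le\frac{2rTd^\eta N}{\Gamma}\le2rd^{1-2\eta}N .
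$$
So at most $|\mathcal E^*|+2rd^{-\eta}N=O(d^{-\eta}N)$ candidates have $\lambda_we_t(w,i)>d^{1-\eta}$. Each slot lies in at most $r+1$ masks, which proves the claim for $t+1$. ∎

**Proof of Theorem 2:** Part 1 is Lemma 9. For part 2, let $\sigma$ be a slot of level $r$. We may assume that the output $\hat{\mathcal D}$ has at most $d$ items.

For each $t<r$, apply Lemma 11 with $b=1$ and $\mathcal G_1=\mathcal E_{t+1}(\sigma)$. Together with Lemma 12, this gives
$$
\Pr\big(\pi(\sigma)\in\mathcal E_r(\sigma)\big)=O(d^{-\eta}).
$$
The same lemmas with $t=r$ and $\mathcal G_1=\hat{\mathcal D}$ give
$$
\Pr\big(\pi(\sigma)\in\hat{\mathcal D}\setminus\mathcal E_r(\sigma)\big)=O(d/N).
$$
So the output contains $\pi(\sigma)$ with probability $o(1)$.

These bounds are uniform over deterministic schemes, so they also hold for randomized ones. They remain valid after conditioning on $\pi$ being injective, an event of probability $1-O(1/d)$. Hence some model of the family and some placement have success probability $o(1)$. ∎

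### D. Comparison with informed schemes

**Proof of Theorem 3:** Place the arguments of $f$ independently and uniformly on $\mathcal N$, and call this map $\pi$. It is injective with probability at least $1/2$. So, with probability at least $1/4$, the informed scheme outputs a set of at most $d$ items that contains the image of $\pi$. Under this placement, a pool of density $p$ gives independent Bernoulli$(p)$ values to the arguments.

Fix a nonempty set $\mathcal U$ of arguments, and let $C$ consist of the test design and the placement of the other arguments. The outcomes are independent given the design and $\pi$. Subadditivity of entropy therefore gives
$$
I(\pi_{\mathcal U};Y_1,\dots,Y_{T_0}\mid C)\le T_0\,g(\mathcal U).
$$

If $\pi_{\mathcal U}$ were independent of the outcomes given $C$, an output of at most $d$ items would contain its image with probability at most $(d/n)^{|\mathcal U|}$. The inequality $\mathrm{KL}(P\|P')\ge P(E)\ln(1/P'(E))-\ln2$ now yields
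$$
T_0\,g(\mathcal U)\ge\frac{|\mathcal U|}{4}\ln\frac nd-\ln2\ge|\mathcal U|\ln2,
$$
where we used $n/d\ge\sqrt n\ge2^8$. Thus $R_\mu(f)\ge1/(2T_0)$, and Theorem 1 applies with $R=1/(2T_0)$. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

[3] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

[4] C. L. Chan, S. Cai, M. Bakshi, S. Jaggi, and V. Saligrama, "Near-optimal stochastic threshold group testing," arXiv:1304.6027.

[5] X. Cheng, S. Jaggi, and Q. Zhou, "Generalized group testing," arXiv:2102.10256.

[6] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353.

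[7] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127.

[8] M. B. Malyutov, "The separating property of random matrices," *Math. Notes*, vol. 23, 1978.

[9] G. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] C. Aksoylar, G. Atia, and V. Saligrama, "Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach," arXiv:1304.0682.

[11] W. Huleihel, O. Elishco, and M. Médard, "Blind group testing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] N. H. Bshouty and A. Costa, "Exact learning of juntas from membership queries," arXiv:1706.06934.

[13] X. Chen, R. Jayaram, A. Levi, and E. Waingarten, "Learning and testing junta distributions with subcube conditioning," arXiv:2004.12496.

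[14] V. Iyer, A. Tal, and M. Whitmeyer, "Junta distance approximation with sub-exponential queries," arXiv:2106.00287.

[15] X. Chen, R. A. Servedio, L.-Y. Tan, E. Waingarten, and J. Xie, "Settling the query complexity of non-adaptive junta testing," arXiv:1704.06314.

[16] E. Balkanski and Y. Singer, "The adaptive complexity of maximizing a submodular function," in *Proc. STOC*, 2018.

[17] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.
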